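\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[breaklinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\opnorm}[1]{\norm{#1}_{op}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\heta}{\widehat\eta}
\newcommand{\htau}{\widehat\tau^{\perp}}
\newcommand{\herr}{\widehat t}
\newcommand{\hB}{\widehat B}
\newcommand{\hL}{\widehat L}
\newcommand{\hM}{\widehat M}
\newcommand{\hVar}{\widehat{\operatorname{Var}}}

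\title{Orthogonal Inference for Latent-Class Treatment Effects\\
from Two Sample Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effect of a treatment may depend on a class that is never observed.
\citet{lan2026} estimate class-specific effects from the posteriors of an
externally fitted hidden Markov model (HMM), and use the likelihood score to
correct for fitting error. Their main theorem gives an asymptotic expansion, a
rate, a normal limit, and a consistent sandwich covariance. We give a short
proof of all four conclusions under the same hypotheses. The corrected score
factors exactly as a matrix times a vector. Everything estimated on the
experiment lies in the matrix, which passes outside sample averages, and only
the external fit enters the vector. The theorem then follows from the first two
sample moments of that vector, which one application of Markov's inequality
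controls. The argument also gives the limit distribution when the correction is
computed with a fixed ridge penalty.
\end{abstract}

\section{Introduction}

A patient's disease subtype or a viewer's mood can change the response to a
treatment without ever being recorded. \citet{lan2026} recover effects within
such classes in two steps. They fit an HMM to a separate sample of behavioral
histories, and then regress experimental outcomes on the fitted class
probabilities multiplied by the centered treatment. Subtracting a multiple of
the HMM likelihood score removes the first-order effect of fitting error. Their
Theorem~4.1 justifies confidence intervals for the result.

The obstacle in proving that theorem is that the fitted score contains three
estimates. The HMM parameter is independent of the experiment, but the
correction coefficient and the effect estimate are not. The fitted scores
therefore remain dependent after conditioning on the training data. The original
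proof compares them with the oracle scores, splits the difference into parts,
and bounds the parts once for the estimator and again for its variance.

We avoid this comparison. The score is jointly affine in the two estimates that
use the experiment, so both can be taken outside every sum before any
approximation is made. This note contributes the following.
\begin{itemize}
\item \textbf{Factorization}: The estimator and its sandwich covariance are
explicit functions of the correction coefficient and of two sample moments of
one vector (Section~\ref{sec:factor}).
\item \textbf{A Short Proof}: One elementary lemma on these moments yields the
whole theorem (Appendix~\ref{app:proof}). Beyond that lemma, which we prove, we
need only the i.i.d.\ law of large numbers, the central limit theorem, and
Slutsky's theorem.
\item \textbf{Inexact Corrections}: The same calculation covers coefficients
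with the wrong limit, including the fixed-ridge version that \citet{lan2026}
assess by simulation (Appendix~\ref{app:inexact}).
\end{itemize}

\section{Related Works}

\paragraph{Effects within Latent Classes.}
The model, the estimator, and Theorem~\ref{thm:main} are due to
\citet{lan2026}. Their Appendix~B.2 is the only earlier proof we know, and we
compare with it in Section~\ref{sec:factor}. \citet{kurbucz2026} obtains a
sandwich limit for a related regression on class probabilities, but treats the
probabilities as given.

\paragraph{Orthogonal Scores and Sample Splitting.}
Score corrections go back to \citet{neyman1959}. The standard analysis of
orthogonal scores that are affine in the target is that of
\citet[Theorems~3.1 and~3.2]{chernozhukov2018}. It bounds the Jacobian error,
the error in the mean score, and the empirical distance between fitted and
oracle scores in turn. \citet{chernozhukov2023} give a finite-sample theory for
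scalar targets, and \citet{chernozhukov2026} deduce variance consistency from
that empirical distance by the reverse triangle inequality. These arguments fit
the nuisance quantities away from the evaluation sample, so they do not directly
cover a correction coefficient estimated on it. The first half of our
Lemma~\ref{lem:moments} is the usual sample-splitting bound
\citep{chernozhukov2018,kennedy2020}, and the second is an equally elementary
law of large numbers. We claim no novelty for either.

\paragraph{Stacked Moments and Estimated Coefficients.}
\citet{newey1984} analyzes two-step estimators by stacking their moments.
Taking an estimated coefficient outside an average is the standard treatment of
control variates \citep{glynn2002}. The textbook consistency proof for the
covariance estimator of \citet{white1980} similarly expands squared residuals in
the coefficient error. Our step is to apply these devices to the correction
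coefficient and the effect estimate together, with the entries of the Gram
matrix included in the stack.

\section{Identification of the State Effects}
\label{sec:identification}

We use the setting of \citet{lan2026}. A unit has a pre-treatment history $H$,
a latent state $Z\in\{1,\ldots,K\}$, and potential outcomes $Y(0),Y(1)$. Its
treatment $A\sim\operatorname{Bernoulli}(e)$ is independent of $(H,Y(0),Y(1))$,
and $e\in(0,1)$ is known. We observe $W=(H,A,Y)$ with $Y=Y(A)$. Define the
posterior $q_0(H)\in\R^K$, its Gram matrix, and the target $\tau_0\in\R^K$ by
\[
 q_{0k}(H)=\PP(Z=k\mid H),\qquad Q_0=\E[q_0q_0^\top],\qquad
 \tau_{0k}=\E[Y(1)-Y(0)\mid Z=k].
\]

\begin{assumption}[Treatment-effect sufficiency]\label{ass:sufficiency}
$\E[Y(1)-Y(0)\mid Z,H]=\tau_{0Z}$ almost surely.
\end{assumption}

Put $\widetilde A=A-e$ and $v_A=e(1-e)$. Since
$\widetilde AY=(1-e)AY(1)-e(1-A)Y(0)$, randomization and
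Assumption~\ref{ass:sufficiency} give
\begin{equation}\label{eq:identification}
 \E[\widetilde AY\mid H]=v_A\E[Y(1)-Y(0)\mid H]=v_A\,q_0(H)^\top\tau_0,
 \qquad \E[\widetilde A^2\mid H]=v_A.
\end{equation}
When $Q_0$ is nonsingular, $\tau_0$ is thus the population least-squares
coefficient of $Y$ on $\widetilde Aq_0(H)$. The Gram matrix of this regression
is $M_0=v_AQ_0$.

\section{Estimation}

Write $\E_n$ for the average over the experimental units $W_1,\ldots,W_n$. An
unmarked norm is Euclidean for vectors and Frobenius for matrices. Limits are
taken as $n\to\infty$, and the training sample may depend on $n$.

\subsection{The Corrected Estimator}

For an HMM parameter $\eta$, let $q_\eta(H)$ be the vector of state
probabilities and $s_\eta(H)=D_\eta\log p_\eta(H)$ the likelihood score of the
history. The regressor $X_\eta=\widetilde Aq_\eta(H)$ satisfies
$\norm{X_\eta}\le1$. The effect score and its corrected version are
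\[
 \psi(\tau,\eta)=X_\eta(Y-X_\eta^\top\tau),\qquad
 \phi(\tau,\eta,B)=\psi(\tau,\eta)-Bs_\eta .
\]
At the true parameter $\eta_0$, set
\[
 G_0=\E[D_\eta\psi(\tau_0,\eta)|_{\eta_0}],\qquad
 J_0=\E[D_\eta s_\eta|_{\eta_0}],\qquad B_0=G_0J_0^{-1},
\]
and abbreviate $\psi_0=\psi(\tau_0,\eta_0)$, $s_0=s_{\eta_0}$,
$\phi_0=\psi_0-B_0s_0$, and $\Omega_0=\E[\phi_0\phi_0^\top]$.

Let $\heta$ be the external fit and $\hB$ an estimate of $B_0$.
\citet{lan2026} form $\hB$ from sample versions of $G_0$ and $J_0$ on the
experiment. We allow it to depend on both samples in any way. With
$\hM=\E_n[X_{\heta}X_{\heta}^\top]$, their estimator is
\begin{equation}\label{eq:estimator}
 \htau=\hM^{-1}\bigl(\E_n[X_{\heta}Y]-\hB\,\E_n[s_{\heta}]\bigr).
\end{equation}
Equivalently, the fitted score $\widehat\phi=\phi(\htau,\heta,\hB)$ has sample
mean zero. The sandwich covariance is
\begin{equation}\label{eq:sandwich}
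 \hVar(\htau)=n^{-1}\hM^{-1}\widehat\Omega\hM^{-1},\qquad
 \widehat\Omega=\E_n[\widehat\phi\,\widehat\phi^\top].
\end{equation}
These quantities may be defined arbitrarily when $\hM$ is singular.

\begin{theorem}[{\citealp[Theorem~4.1]{lan2026}}]\label{thm:main}
Let the units be i.i.d.\ as in Section~\ref{sec:identification}, with
$\E[Y(a)^2]<\infty$ for $a=0,1$. Let $\heta$, including its state labels, be
computed from an independent sample of histories. Suppose that $K$ and the
dimension of $\eta$ are fixed, and that the HMM is correct at an interior point
$\eta_0$, so that $q_{\eta_0}=q_0$. Suppose that
Assumptions~\ref{ass:sufficiency} and~\ref{ass:regularity} hold,
$\lambda_{\min}(Q_0)\ge\kappa_0>0$, $\E[s_0]=0$, $\E\norm{s_0}^2<\infty$, and
$J_0$ is nonsingular. Finally, let
\[
 \norm{\heta-\eta_0}=O_p(r_\eta),\qquad \opnorm{\hB-B_0}=O_p(r_B),
 \qquad r_\eta,r_B\to0.
\]
Then
\begin{align}
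 \htau-\tau_0&=M_0^{-1}\E_n[\phi_0]+O_p(r_\eta^2+r_\eta r_B)+o_p(n^{-1/2}),
 \label{eq:expansion}\\
 \norm{\htau-\tau_0}
 &=O_p\!\left(\frac{n^{-1/2}+r_\eta^2+r_\eta r_B}{v_A\kappa_0}\right),
 \label{eq:rate}\\
 n\hVar(\htau)&\pto M_0^{-1}\Omega_0M_0^{-1}.\label{eq:variance}
\end{align}
If also $\sqrt n(r_\eta^2+r_\eta r_B)\to0$, then
\begin{equation}\label{eq:clt}
 \sqrt n(\htau-\tau_0)\dto\mathcal N(0,M_0^{-1}\Omega_0M_0^{-1}).
\end{equation}
\end{theorem}

The original statement asserts \eqref{eq:variance} only under the rate condition
for \eqref{eq:clt}, although neither proof needs that restriction.

\subsection{Factoring the Score}\label{sec:factor}

Stack the effect score, the history score, and the columns of
$X_\eta X_\eta^\top$ into one vector, and collect their coefficients in one
matrix:
\begin{equation}\label{eq:stack}
 U_\eta=\begin{pmatrix}\psi(\tau_0,\eta)\\ s_\eta\\
          \operatorname{vec}(X_\eta X_\eta^\top)\end{pmatrix},\qquad
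 L(B,t)=\begin{pmatrix}I_K&-B&-t_1I_K&\cdots&-t_KI_K\end{pmatrix}.
\end{equation}
For every $t\in\R^K$, $\eta$, and $B$,
\[
 \phi(\tau_0+t,\eta,B)
 =\psi(\tau_0,\eta)-Bs_\eta-X_\eta X_\eta^\top t=L(B,t)\,U_\eta .
\]
Put $\herr=\htau-\tau_0$ and $\hL=L(\hB,\herr)$. The matrix $\hL$ is random, but
it is the same for every unit. Whenever $\hM$ is invertible,
\eqref{eq:estimator} and \eqref{eq:sandwich} therefore give the exact identities
\begin{equation}\label{eq:factor}
 \hL\,\E_n[U_{\heta}]=0,\qquad
 \widehat\Omega=\hL\,\E_n[U_{\heta}U_{\heta}^\top]\,\hL^\top .
\end{equation}
The only estimate left inside an average is $\heta$, which is independent of the
units. Appendix~\ref{app:proof} evaluates these two averages in
Lemma~\ref{lem:moments} and reads the theorem off \eqref{eq:factor}.

\paragraph{Comparison with the Earlier Proof.}
The proof of \citet{lan2026} makes five separate estimates conditional on the
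external fit, each for a term in a decomposition of the score or the Gram
matrix. Table~\ref{tab:comparison} shows what replaces them. We still use the
variance of an i.i.d.\ mean and the Cauchy--Schwarz inequality, but only at a
nonrandom $\eta$, and we pass to $\heta$ once. The difference
$\widehat\phi-\phi_0$ is never formed.

\begin{table}[t]
\centering\small
\caption{Steps in Appendix~B.2 of \citet{lan2026} and their replacements.}
\label{tab:comparison}
\begin{tabular}{@{}p{0.56\textwidth}p{0.39\textwidth}@{}}
\toprule
Earlier proof & This proof\\
\midrule
Bias bound for the corrected score as a function of $(\eta,B)$
& The substitution $G_0=B_0J_0$\\
\addlinespace
Conditional Chebyshev bounds for the corrected score and for the history score;
conditional Markov bound for the Gram matrix
& The sample mean of $U_{\heta}$\\
\addlinespace
Three-term decomposition of $\widehat\phi-\phi_0$; two more conditional bounds;
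transfer from empirical $L_2$ distance to $\widehat\Omega$
& The sample second moment of $U_{\heta}$, multiplied by $\hL$ and $\hL^\top$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Limitations}

The proof uses two features of the problem. The estimate that enters the score
nonlinearly comes from an independent sample, and the estimates that reuse the
experiment enter affinely. The Markov structure plays no role.

\paragraph{Scope.}
The rates of $\heta$ and $\hB$ are hypotheses here, as they are in the original
theorem. \citet[Lemma~B.2]{lan2026} verify a rate for their $\hB$ under further
smoothness conditions. We do not use that lemma, and we have not counted it in
Table~\ref{tab:comparison}. Like the original, our result concerns a fixed
distribution and a fixed dimension. It does not give the uniform or
finite-sample guarantees that \citet{chernozhukov2018,chernozhukov2023} obtain
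in their settings.

\subsection*{AI use statement}

An AI model wrote this note, including its proofs.

\begin{thebibliography}{99}

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and
J.~Robins. Double/debiased machine learning for treatment and structural
parameters. \emph{The Econometrics Journal}, 21(1):C1--C68, 2018.

\bibitem[Chernozhukov et~al.(2023)]{chernozhukov2023}
V.~Chernozhukov, W.~K. Newey, and R.~Singh. A simple and general debiased
machine learning theorem with finite-sample guarantees. \emph{Biometrika},
110(1):257--264, 2023.

\bibitem[Chernozhukov and Shi(2026)]{chernozhukov2026}
V.~Chernozhukov and C.~Shi. Pragmatic deeply debiased ML. arXiv:2611.33069,
2026.

\bibitem[Glynn and Szechtman(2002)]{glynn2002}
P.~W. Glynn and R.~Szechtman. Some new perspectives on the method of control
variates. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2000}, pages
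27--49. Springer, 2002.

\bibitem[Kennedy et~al.(2020)]{kennedy2020}
E.~H. Kennedy, S.~Balakrishnan, and M.~G'Sell. Sharp instruments for classifying
compliers and generalizing causal effects. \emph{The Annals of Statistics},
48(4):2008--2030, 2020.

\bibitem[Kurbucz(2026)]{kurbucz2026}
M.~T. Kurbucz. Coarsening latent-class probabilities: Directional distortion and
coverage loss. arXiv:2608.11784, 2026.

\bibitem[Lan et~al.(2026)]{lan2026}
H.~Lan, N.~Kallus, and W.~Chou. Treatment effect modification by latent classes.
arXiv:2610.10851, 2026.

\bibitem[Murphy and Topel(1985)]{murphy1985}
K.~M. Murphy and R.~H. Topel. Estimation and inference in two-step econometric
models. \emph{Journal of Business \& Economic Statistics}, 3(4):370--379, 1985.

\bibitem[Newey(1984)]{newey1984}
W.~K. Newey. A method of moments interpretation of sequential estimators.
\emph{Economics Letters}, 14(2--3):201--206, 1984.

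\bibitem[Neyman(1959)]{neyman1959}
J.~Neyman. Optimal asymptotic tests of composite statistical hypotheses. In
U.~Grenander, editor, \emph{Probability and Statistics}, pages 213--234. Wiley,
1959.

\bibitem[White(1980)]{white1980}
H.~White. A heteroskedasticity-consistent covariance matrix estimator and a
direct test for heteroskedasticity. \emph{Econometrica}, 48(4):817--838, 1980.

\end{thebibliography}

\clearpage
\appendix

\section{Proof of the inference theorem}\label{app:proof}

All functions of $(W,\eta)$ are taken to be jointly measurable, and
$\norm{f}_{L_2}^2=\E\norm{f(W)}^2$. The following condition is Assumption~B.1 of
\citet{lan2026}.

\begin{assumption}[Local regularity]\label{ass:regularity}
The maps $\eta\mapsto q_\eta$, $\eta\mapsto s_\eta$, and
$\eta\mapsto\psi(\tau_0,\eta)$ are $L_2$-continuous at $\eta_0$. As $u\to0$,
\[
 \E[\psi(\tau_0,\eta_0+u)]=G_0u+O(\norm{u}^2),\qquad
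 \E[s_{\eta_0+u}]=J_0u+O(\norm{u}^2).
\]
\end{assumption}

For vectors $a$ and $b$, the identity
$aa^\top-bb^\top=(a-b)a^\top+b(a-b)^\top$ gives
\begin{equation}\label{eq:outer}
 \norm{aa^\top-bb^\top}\le\norm{a-b}\,(\norm a+\norm b).
\end{equation}

\subsection{Two sample moments at an external fit}

\begin{lemma}[Two moments]\label{lem:moments}
Let $U_\eta(W)$ be any family of vectors such that $U_0:=U_{\eta_0}\in L_2$ and
$\omega(\eta):=\norm{U_\eta-U_0}_{L_2}\to0$ as $\eta\to\eta_0$. For $\eta$ near
$\eta_0$, put $\mu(\eta)=\E[U_\eta-U_0]$. If $\heta\pto\eta_0$ and $\heta$ is
independent of the i.i.d.\ sample $W_1,\ldots,W_n$, then
\begin{align}
 \E_n[U_{\heta}]&=\E_n[U_0]+\mu(\heta)+o_p(n^{-1/2})\ \pto\ \E[U_0],
 \label{eq:first}\\
 \E_n[U_{\heta}U_{\heta}^\top]&=\E_n[U_0U_0^\top]+o_p(1)\ \pto\ \E[U_0U_0^\top].
 \label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
Add the two errors:
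\[
 T_n(\eta)=\sqrt n\,\norm{\E_n[U_\eta-U_0]-\mu(\eta)}
           +\norm{\E_n[U_\eta U_\eta^\top-U_0U_0^\top]}.
\]
Fix a nonrandom $\eta$ near $\eta_0$. By the variance formula for an i.i.d.\
mean, the first term has mean square $\omega(\eta)^2-\norm{\mu(\eta)}^2$, so its
mean is at most $\omega(\eta)$. By \eqref{eq:outer} and Cauchy--Schwarz, the
second has mean at most $\omega(\eta)\{\omega(\eta)+2\norm{U_0}_{L_2}\}$. Hence
$\E[T_n(\eta)]\le C\omega(\eta)$ near $\eta_0$, with $C$ free of $n$ and $\eta$.
Independence lets us apply Markov's inequality given $\heta$. For $\varepsilon>0$
and small $\gamma>0$, this yields
\[
 \PP\{T_n(\heta)>\varepsilon\}\le\PP\{\norm{\heta-\eta_0}>\gamma\}
   +\frac C\varepsilon\sup_{\norm{\eta-\eta_0}\le\gamma}\omega(\eta).
\]
Letting $n\to\infty$ and then $\gamma\to0$ proves both equalities. The limits
follow from the law of large numbers and $\norm{\mu}\le\omega$.
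\end{proof}

\subsection{The estimator and its covariance}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:moments} applies to the vector in \eqref{eq:stack}. Indeed,
$U_0\in L_2$ because $\norm{X_{\eta_0}}\le1$ and $Y,s_0\in L_2$. The first two
blocks are $L_2$-continuous by Assumption~\ref{ass:regularity}. So is the third,
since \eqref{eq:outer} bounds its change by $2\norm{q_\eta-q_0}$. Also
$\E[\psi_0]=0$ by \eqref{eq:identification} and $\E[s_0]=0$ by hypothesis, so
$\E_n[s_0]$ and $\E_n[\phi_0]$ are $O_p(n^{-1/2})$.

\medskip\noindent\textbf{First moment.}
The third block of \eqref{eq:first} says that $\hM\pto M_0$. Thus $\hM$ is
invertible with probability tending to one, and $\hM^{-1}\pto M_0^{-1}$. Put
$u=\heta-\eta_0$. Write out $\hL\,\E_n[U_{\heta}]=0$ and insert the first two
blocks of \eqref{eq:first}, using Assumption~\ref{ass:regularity} for
$\mu(\heta)$:
\begin{align}
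 \hM\herr&=\E_n[\psi(\tau_0,\heta)]-\hB\,\E_n[s_{\heta}]\nonumber\\
 &=\E_n[\psi_0]+G_0u-\hB\,(\E_n[s_0]+J_0u)+R_n\label{eq:anyB}\\
 &=\E_n[\phi_0]-(\hB-B_0)(\E_n[s_0]+J_0u)+R_n.\label{eq:master}
\end{align}
Here $R_n=O_p(r_\eta^2)+o_p(n^{-1/2})$ because $\hB=O_p(1)$, and the last line
uses $G_0=B_0J_0$. The product in \eqref{eq:master} is
$O_p\{r_B(n^{-1/2}+r_\eta)\}=o_p(n^{-1/2})+O_p(r_\eta r_B)$. Multiplying by
$\hM^{-1}=M_0^{-1}+o_p(1)$ gives \eqref{eq:expansion}. It also gives
\eqref{eq:rate}, since $\opnorm{M_0^{-1}}\le1/(v_A\kappa_0)$. When
$\sqrt n(r_\eta^2+r_\eta r_B)\to0$, the central limit theorem and Slutsky's
theorem turn \eqref{eq:expansion} into \eqref{eq:clt}.

\medskip\noindent\textbf{Second moment.}
By \eqref{eq:rate}, $\herr\pto0$, so $\hL\pto L_0:=L(B_0,0)$. Since
$L_0U_0=\phi_0$, equations \eqref{eq:factor} and \eqref{eq:second} give
\[
 \widehat\Omega=\hL\,\E_n[U_{\heta}U_{\heta}^\top]\,\hL^\top
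 \pto L_0\,\E[U_0U_0^\top]\,L_0^\top=\Omega_0 .
\]
With $\hM^{-1}\pto M_0^{-1}$, this proves \eqref{eq:variance}.
\end{proof}

\section{When the correction coefficient has the wrong limit}
\label{app:inexact}

This section is not needed for Theorem~\ref{thm:main}. Up to \eqref{eq:anyB},
the proof required only that $\hB$ be bounded in probability. It therefore also
shows how much variance the sandwich omits when the correction is inexact.

\begin{proposition}[Inexact correction]\label{prop:inexact}
In Theorem~\ref{thm:main}, replace the conditions on the rates by
$\hB\pto B_*$ and $\sqrt n(\heta-\eta_0)\dto\mathcal N(0,V)$, for nonrandom
matrices $B_*$ and $V$. Put $\phi_*=\psi_0-B_*s_0$,
$\Omega_*=\E[\phi_*\phi_*^\top]$, and $\Delta=G_0-B_*J_0$. Then
\[
 \sqrt n(\htau-\tau_0)\dto
 \mathcal N\bigl(0,M_0^{-1}(\Omega_*+\Delta V\Delta^\top)M_0^{-1}\bigr),
 \qquad n\hVar(\htau)\pto M_0^{-1}\Omega_*M_0^{-1}.
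\]
\end{proposition}

\begin{proof}
With $r_\eta=n^{-1/2}$, equation \eqref{eq:anyB} becomes
\[
 \sqrt n\,\hM\herr=\sqrt n\,\E_n[\phi_*]+\Delta\sqrt n\,(\heta-\eta_0)+o_p(1).
\]
The two leading terms are independent and have centered normal limits with
covariances $\Omega_*$ and $\Delta V\Delta^\top$. As $\hM\pto M_0$, the first
claim follows. In particular $\hL\pto L(B_*,0)$, so \eqref{eq:factor} and
\eqref{eq:second} give the second.
\end{proof}

Taking $\hB=0$ recovers the classical two-step variance for independent samples
\citep{murphy1985}.

\begin{example}[Fixed ridge]
The simulations of \citet{lan2026} use
$\hB=-\widehat G\,(\E_n[s_{\heta}s_{\heta}^\top]+\lambda I)^{-1}$ with
$\lambda=10^{-4}$. The middle diagonal block of \eqref{eq:second} shows that
$\E_n[s_{\heta}s_{\heta}^\top]\pto\mathcal I:=\E[s_0s_0^\top]$. Suppose that
$\widehat G\pto G_0$ and that the information identity $J_0=-\mathcal I$ holds.
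Then
\[
 B_*=-G_0(\mathcal I+\lambda I)^{-1},\qquad
 \Delta=\lambda\,G_0(\mathcal I+\lambda I)^{-1}.
\]
Under the conditions of Proposition~\ref{prop:inexact}, with the model and $V$
held fixed, the omitted variance is therefore $O(\lambda^2)$ as $\lambda\to0$.
\end{example}

\end{document}
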